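# Which Marks of a Partial Ancestral Graph Survive When Variables Have Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (2007) gave orientation rules that find every edge mark shared by a Markov equivalence class of maximal ancestral graphs (MAGs). The causal reading of these marks presupposes that each measured variable is a single vertex of a DAG to which the distribution is faithful. A variable may instead be a tuple of such vertices, and the independence relations need not reveal this. We study what can be inferred without the presupposition, retaining acyclicity and generic parameters. The collider rule becomes unsound, and all four marks of a Y-structure can be false at once, whereas the tails found by Zhang's rule $\mathcal R9$ remain correct. For every MAG in which no two parents of a vertex are spouses, we characterize all ancestor relations compatible with its class. This yields a single polynomial-time orientation rule that is sound and complete. For other MAGs the rule is still sound, but deciding whether a mark survives is coNP-hard, even if only one vertex violates the condition.

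## 1 INTRODUCTION

Causal inference from conditional independence rests on finding the features common to all causal structures that explain the observed independences. Meek (1995a) solved this problem for edge orientations in DAGs. With latent variables, Ali et al. (2005) found all common arrowheads and Zhang (2007) all common tails. The result is the partial ancestral graph (PAG) returned by the FCI algorithm. Its causal reading assumes faithfulness, which is usually defended on the ground that it holds for almost all parameter values (Meek 1995b).

That defence, however, applies to the vertices of the generating DAG. A measured variable, such as a diet, a genotype or the state of a brain region, may consist of several vertices. Faithfulness can then fail among the measured variables for all parameter values (Parviainen and Kaski 2017, Wahl et al. 2024). Working without latent variables, Parviainen and Kaski showed that colliders between groups still indicate causation, while Meek's first rule can mislead when groups influence one another cyclically. Anand et al. (2025) gave a discovery algorithm for clusters that uses new kinds of marks, and extended the approach to latent confounding (Anand et al., R-149).

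In this paper we consider the case in which the data give no warning. The independences are exactly those of a MAG, and FCI returns its PAG. We ask which causal structures are possible, and which marks can be trusted, if variables may have an unknown number of parts. To our knowledge this has not been characterized before. We answer both questions for a class of MAGs that includes all DAGs, and show that the second becomes intractable just outside that class.

Section 2 gives the definitions. Section 3 presents the rule and Section 4 its completeness. Section 5 establishes the limits of such results, and Section 6 concludes.

## 2 BACKGROUND

The Y-structure $x_1\to z\leftarrow x_2,\ z\to y$ is the standard example of a cause identified despite latent confounding (Mani et al. 2006). Its PAG says that $z$ causes $y$, that $y$ does not cause $z$, and that $z$ causes neither $x_1$ nor $x_2$. Now let $z=(z_0,z_1,z_2,z_3)$ and consider the following mechanism, in which each $\leftrightarrow$ stands for a separate latent common parent:

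$$x_1\leftarrow z_1\leftrightarrow y\leftrightarrow z_2\to x_2,\qquad x_1\leftrightarrow z_0\leftrightarrow x_2,\qquad y\to z_3 .$$

Here $x_1$ and $x_2$ are independent, but dependent given $y$, $z$ or both. Each $x_i$ is independent of $y$ exactly when $z$ is conditioned on. These are precisely the independences of the Y-structure, yet all four statements of the PAG are false. There is no feedback, selection or cancellation of parameters. If its parts are binary, $z$ looks like an ordinary variable with sixteen values.

### 2.1 MAXIMAL ANCESTRAL GRAPHS

We use the terminology of Richardson and Spirtes (2002; henceforth RS) and the rules $\mathcal R0$–$\mathcal R10$ as numbered by Zhang (2007). Throughout, $\mathcal G$ is a MAG on $V$ without undirected edges. Selection is taken up in Section 5.2.

A walk may repeat vertices. It is **$C$-open** if all its colliders are in $C$ and none of its other interior vertices is. A **trek** is a walk without colliders. An interior occurrence $\leftarrow y\to$ is a **fork**. A **dependence** is a triple $(a,b\mid C)$ such that $a$ and $b$ are m-connected given $C$. We need two standard facts.

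**(F1)** For distinct $a,b\notin C$, the triple $(a,b\mid C)$ is a dependence if and only if a $C$-open walk joins $a$ and $b$ (Koster 2002).

**(F2)** Let $W\subseteq V$. Vertices $a,b\in W$ are separated by some subset of $W$ if and only if they are separated by $(\mathrm{An}(\{a,b\})\cap W)\setminus\{a,b\}$. Let $\mathcal G_W$ join the pairs in $W$ that are not so separated, with a tail at $a$ if $a$ is an ancestor of $b$ in $\mathcal G$ and an arrowhead otherwise. Then $\mathcal G_W$ is a MAG with the same separations on $W$ as $\mathcal G$ (RS, Section 4).

### 2.2 VARIABLES WITH PARTS

**Definition 1 (model).** *A **model** of $\mathcal G$ is a finite DAG with disjoint nonempty vertex sets $[v]$, $v\in V$, such that $[a]$ and $[b]$ are d-separated by $\bigcup_{c\in C}[c]$ exactly when $a$ and $b$ are m-separated by $C$ in $\mathcal G$. The members of $[v]$ are the **parts** of $v$. All other vertices are latent.*

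For generic parameters, the tuples $[v]$ have exactly the independences of $\mathcal G$.

**Definition 2 (recursive model).** *In a model, $v$ **influences** $w\ne v$ if a directed path leads from a part of $v$ to a part of $w$. The model is **recursive** if influence has no cycles. The transitive closure of influence is then its **ancestor relation**.*

This is the ancestor relation of the causal graph over the measured variables, the cluster DAG of Anand et al. (2023). Recursiveness is the usual assumption that this graph is acyclic.

**Definition 3 (surviving mark).** *On an edge between $v$ and $w$, a tail at $v$ **survives** if $v$ is an ancestor of $w$ in every recursive model of $\mathcal G$. An arrowhead at $v$ survives if $v$ is an ancestor of $w$ in none.*

Every MAG equivalent to $\mathcal G$ becomes a recursive model when its bi-directed edges are replaced by latent parents. So every surviving mark appears in the PAG.

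An **order** means a strict partial order on $V$. It is **admissible** if it contains the influence relation of some model. If $y<x$, we say that $x$ is **above** $y$.

### 2.3 WORDS

We describe models by the sequences of variables that their open walks visit.

**Definition 4 (valid word).** *A **word** for a dependence $(a,b\mid C)$ is a sequence $a=x_0,\dots,x_k=b$ in $V$ with consecutive letters distinct. It is **valid** if $(x_i,x_j\mid Z)$ is a dependence whenever $i<j$, $x_i\neq x_j$, and $Z\subseteq V\setminus\{x_i,x_j\}$ agrees with $C$ on $\{x_{i+1},\dots,x_{j-1}\}$.*

Consecutive letters of a valid word are adjacent in $\mathcal G$. By (F1), the following condition implies validity:

**(W)** Any two distinct letters $x_i,x_j$ are joined by a $C$-open walk whose interior vertices all occur between positions $i$ and $j$.

A **route** is a valid word in which every interior letter outside $C$ *points* to a neighbouring position, and no two letters point to each other. Following pointers always leads to a letter in $C$ or to an end of the word.

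**Lemma 1.** *(a) Given a model, every dependence has a route in which each letter influences all other variables reached from it by following pointers.*

*(b) Given a route for every dependence, there is a model in which $v$ influences $w$ only if pointers lead from $v$ to $w$ in one of these routes.*

*Proof.* (a) Take an open walk in the model from $[a]$ to $[b]$. Omit the latent vertices, and write one letter for each maximal run of parts of the same variable. The subwalk from the end of run $i$ to the start of run $j$ shows that the word is valid.

Consider an interior run whose letter is outside $C$. Its last vertex is a non-collider. If the next edge is out of that vertex, the walk is directed rightwards until it meets a collider or ends, and we let the letter point right. Otherwise the walk is directed leftwards from that vertex in the same way, and we let the letter point left. These pointers have the required properties.

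(b) For each route, create a new part for every position. Join neighbouring positions by a directed edge if one points to the other, and by a new latent common parent otherwise. Take the disjoint union of these paths, and add an isolated part for each variable.

On the path for $(a,b\mid C)$, the colliders are exactly the letters in $C$, and they have no children. So this path produces the dependence $(a,b\mid C)$. Two of its positions are d-connected given $Z$ only if $Z$ agrees with $C$ between them. By validity, it produces no dependence absent from $\mathcal G$. $\square$

Given an order, a **peak** of a word is an interior letter outside $C$ with neither neighbour above it. In a word without peaks, every such letter can point upwards. Hence:

**Corollary 1.** *An order is admissible if and only if every dependence has a valid word without peaks.*

A word can be **trimmed** to the stretch between its first $b$ and the last $a$ before that. Trimming preserves validity and creates no peaks.

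## 3 A SOUND ORIENTATION RULE

**Definition 5 (free vertex).** *Let $y\notin L\subseteq V$. The **reach** $R(y,L)$ is the set of vertices of $L$ joined to $y$ by a trek with interior in $L$. The vertex $y$ is **free over $L$** if, for every dependence $(a,b\mid C)$ with $a$, $b$ and $C$ outside $R(y,L)\cup\{y\}$, the triple $(a,b\mid C\cup\{y\})$ is also a dependence.*

Freeness is monotone: if $y$ is free over $L$, it is free over every larger set. The rule is as follows.

> **Peeling rule.** For each $w\in V$, start with $L=\emptyset$. While some $y\notin L\cup\{w\}$ is free over $L$, add it to $L$. Let $K(w)=V\setminus(L\cup\{w\})$. Orient an edge as $v\to w$ if $v\in K(w)$. Give all remaining edges two circles.

By monotonicity, $K(w)$ does not depend on the choices made.

The rule runs in polynomial time, because freeness has a graphical test. Put $W=V\setminus R(y,L)$. Then *$y$ is free over $L$ if and only if every adjacency of $\mathcal G_{W\setminus\{y\}}$ is an adjacency of $\mathcal G_W$.* Indeed, if $y$ is free, it can be dropped from any separating subset of $W$. Conversely, if there is no new adjacency, (F2) shows that $\mathcal G_{W\setminus\{y\}}$ is a subgraph of $\mathcal G_W$. A $C$-open walk in the former is then a $(C\cup\{y\})$-open walk in the latter.

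Thus $y$ is free when it is *removable*, in the sense of Akbari et al. (2021), after its reach has been marginalized. The removable orders of Mokhtarian et al. (2023) marginalize all of $L$ instead, and the difference matters. In the DAG $t\to q\leftarrow y\to u,\ q\to u$, the order $q<u<y<t$ is removable. But $y$ is not free over $\{t\}$, so by Lemma 3 below the order is not admissible.

**Lemma 2.** *Let $x_i\ne x_j$ be letters of a valid word, and suppose the set $X$ of letters between them is disjoint from $C$. Then a trek with interior in $X$ joins $x_i$ and $x_j$.*

*Proof.* Use induction on $j-i$. We may assume that $x_i,x_j\notin X$ and that they are not adjacent. They are separated by $\mathrm{An}(\{x_i,x_j\})\setminus\{x_i,x_j\}$, so by validity this set meets $X$. Choose $x$ in the intersection with no parent in $X$. By induction, every member of $X$ has treks to $x_i$ and to $x_j$ with interiors in $X$.

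Suppose the trek from $x$ to $x_i$ first visits some $x'\in X$. Since $x'$ is not a parent of $x$, the trek enters $x'$ by an arrowhead and is directed from there to $x_i$. Joining this directed walk to a trek from $x'$ to $x_j$ gives the required trek. The same argument applies with $x_i$ and $x_j$ exchanged.

Otherwise $x$ is adjacent to both $x_i$ and $x_j$. It is an ancestor of one of them, so $\langle x_i,x,x_j\rangle$ is a trek. $\square$

The next lemma refines a familiar principle: a variable whose conditioning creates an independence causes one of the variables involved (see Claassen and Heskes 2011).

**Lemma 3.** *In every model, each $y$ is free over the set of variables that it influences.*

*Proof.* Call this set $L$. Let $(a,b\mid C)$ be a dependence outside $R(y,L)\cup\{y\}$, and take the route from Lemma 1(a). If $y$ occurs in it, pointers lead from $y$ through $L\cup\{y\}$ to some $x\in C\cup\{a,b\}$. Lemma 2, applied from the last $y$ on this stretch, puts $x$ in $R(y,L)$, a contradiction. So $y$ does not occur, and validity gives the dependence $(a,b\mid C\cup\{y\})$. $\square$

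**Proposition 1 (soundness).** *In every recursive model, all members of $K(w)$ are ancestors of $w$. Moreover, if $v\neq w$ is not free over $V\setminus(K(v)\cup\{v,w\})$, then $v$ influences $w$ in every recursive model.*

*Proof.* Let $N$ be the set of variables other than $w$ and its ancestors in the model. Members of $N$ influence only members of $N$. By Lemma 3 and monotonicity, they can all be peeled, effects before causes. So $K(w)\cap N=\emptyset$.

It follows that $v$ influences no member of $K(v)$. If it does not influence $w$ either, Lemma 3 makes it free over $V\setminus(K(v)\cup\{v,w\})$. $\square$

Call an order **free** if each vertex is free over the set of vertices above it. By Lemma 3, admissible orders are free.

**Lemma 4.** *In a free order, if $\langle x,y,x'\rangle$ is an unshielded non-collider, then $y<x$ or $y<x'$.*

*Proof.* Let $Z$ be a minimal set separating $x$ and $x'$. It contains $y$. Let $z$ be maximal among the members of $Z$ with $z\ge y$. If the conclusion fails, nothing in $Z\cup\{x,x'\}$ is above $z$. Freeness then implies that $Z\setminus\{z\}$ separates $x$ and $x'$, a contradiction. $\square$

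Every admissible order extends to an admissible total order. In such an order, a walk whose consecutive triples are unshielded non-colliders has its maximum at an end. The antecedent of $\mathcal R9$ gives such a walk from $\gamma$ through $\alpha$ back to $\gamma$, so $\alpha<\gamma$. **Every tail introduced by $\mathcal R9$ therefore survives**, even though the collider rule $\mathcal R0$ is unsound.

For example, take the diamond $a\to b\to d\leftarrow c\leftarrow a$ with a further edge $d\to e$. Then $K(d)=\{a,b,c\}$, and $d$ is not free over $\emptyset$. So $d$ influences $e$ in every recursive model, whatever parts the five variables have.

## 4 COMPLETENESS

**Definition 6 (plain MAG).** *A MAG is **plain** if no two parents of any vertex are joined by a bi-directed edge.*

All DAGs and all bi-directed graphs are plain. By Lemma 4 of Zhang (2007), a class whose PAG has no bi-directed or undirected edge contains a DAG, and so has a plain member. Plainness restricts only the observed independences. The models may have arbitrary latent confounding.

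**Main Theorem.** *Let $\mathcal G$ be a plain MAG.*

1. *An order is the ancestor relation of a recursive model of $\mathcal G$ if and only if it is free and each of its covering pairs is adjacent in $\mathcal G$.*
2. *A variable $v$ is an ancestor of $w$ in every recursive model if and only if $v\in K(w)$.*
3. *The peeling rule finds exactly the surviving tails and arrowheads.*

The main task is to show that free orders are admissible. Fix a free order and a dependence $(a,b\mid C)$. Write $S=C\cup\{a,b\}$ and $R(y)=R(y,\{x:x>y\})$. Call $y\notin S$ **anchored** if $R(y)$ meets $S$. We shall find an open walk whose forks are anchored, delete its other peaks, and remove the remaining ones by detours to $S$.

**Lemma 5.** *There is a $C$-open walk from $a$ to $b$ all of whose forks are anchored.*

*Proof.* Let $A=\mathrm{An}(S)$ in $\mathcal G$, and let $B$ be the set of unanchored vertices in $A\setminus S$. Add the members of $B$ to the conditioning set one at a time, following a linear extension of the order from the bottom. When $y$ is added, $R(y)$ contains no member of $S$ and no vertex added earlier. By freeness, the dependence persists.

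So there is an m-connecting path between $a$ and $b$ given $C\cup B$. Its colliders lie in $A$, and hence so do all its vertices. Its non-colliders avoid $C\cup B$ and are therefore anchored.

Now consider all walks from $a$ to $b$ with colliders in $A$, non-colliders outside $C$, and forks anchored. Choose one with the fewest colliders outside $C$. If $x$ is such a collider, take a shortest directed path from $x$ to $S$. If this path ends in $C$, insert it at $x$, forwards and then backwards. If it ends in $a$ or $b$, substitute it for the part of the walk between $x$ and that endpoint. Neither operation creates a fork, and each reduces the number of colliders outside $C$. Hence the chosen walk is $C$-open. $\square$

**Lemma 6.** *(a) Suppose $x\,{*\!\!\to}\,y\to x'$, and neither $x$ nor $x'$ is above $y$. Then $x$ and $x'$ are joined by an edge whose marks at $x$ and $x'$ are those of this path.*

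*(b) If $y$ is anchored, there is a trek $\langle y,n_1,\dots,n_k\rangle$ with $y<n_1<\dots<n_k$ that meets $S$ exactly in $n_k$.*

*Proof.* (a) The vertices $x$ and $x'$ are distinct, and adjacent by Lemma 4. If $x\to y$, the edge is $x\to x'$ because $\mathcal G$ is ancestral. If $x\leftrightarrow y$, then $x'\to x$ would violate ancestrality and $x\to x'$ would violate plainness. So the edge is $x\leftrightarrow x'$.

(b) Take a shortest trek from $y$ to $S$ whose later vertices are all above $y$. Its interior avoids $S$. By (a), any peak on it is a fork $x\leftarrow z\to x'$. By Lemma 4, $x$ and $x'$ are then equal or adjacent. Their other edges on the trek, where present, are out of them. So identifying them, or using the edge between them, gives a shorter trek. Thus there is no peak. Since the first step goes up, every step does. $\square$

**Lemma 7.** *The dependence $(a,b\mid C)$ has a valid word without peaks.*

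*Proof.* Take the walk from Lemma 5, and repeatedly use Lemma 6(a) to delete peaks that are not forks. No mark at a remaining vertex changes. We obtain a $C$-open walk $\pi$ whose peaks are all anchored forks.

In the vertex sequence of $\pi$, replace each peak $y$ by the detour

$$y,\ n_1,\ \dots,\ n_{k-1},\ n_k,\ n_{k-1},\ \dots,\ n_1,\ y$$

given by Lemma 6(b). The result need not be an open walk, since $n_k$ may be a non-collider that lies in $C$. But it satisfies (W), as we now check.

Two letters of the same detour are joined by a piece of the trek. The interior of that piece avoids $C$ and occurs between the two positions.

For any other pair of positions, use the part of $\pi$ between them. If a position lies in the detour of $y$, extend the walk from $y$ along the trek to the letter at that position. The interior vertices of the extension again avoid $C$ and occur between the two positions. Moreover $y$ remains a non-collider, because both its edges on $\pi$ are out of it. The resulting walk is $C$-open, so the word is valid.

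Each letter of a detour other than $n_k$ has a neighbour above it. So the only possible peaks are letters $n_k\in\{a,b\}$, and trimming removes these. $\square$

*Proof of the Main Theorem.* (1) The ancestor relation of a recursive model is free by Lemma 3. If $x$ covers $y$, some directed path from a part of $y$ to a part of $x$ has only latent interior vertices. No set then separates $x$ and $y$, so they are adjacent.

Conversely, Lemma 7 and Corollary 1 give a model whose influences lie in the order. For each covering pair $y<x$, add a new component consisting of one edge from a part of $y$ to a part of $x$. As $x$ and $y$ are adjacent, this changes no independence. The ancestor relation is now the given order.

(2) One direction is Proposition 1. For the other, list $K(w)\cup\{w\}$ in a topological order of $\mathcal G$, followed by the peeled vertices in reverse order of peeling. Each peeled vertex is free over its successors by construction. Each other vertex is free over its proper descendants in $\mathcal G$, by Lemma 3 applied to $\mathcal G$ itself, and these all come later. The order is therefore free, and hence admissible. It puts every $v\notin K(w)\cup\{w\}$ above $w$.

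(3) Let $v$ and $w$ be adjacent. If $v\in K(w)$, the tail at $v$ and the arrowhead at $w$ survive. Otherwise take a model for the order just constructed, and add a new component with an edge from a part of $w$ to a part of $v$. This recursive model refutes both marks. $\square$

## 5 LIMITS OF ORIENTATION RULES

### 5.1 MAGS THAT ARE NOT PLAIN

Plainness was used only in Lemma 6(a). Nevertheless, no polynomial-time rules are sound and complete without it, unless P = NP.

**Theorem 2.** *Given a MAG and an edge $v\to u$, it is coNP-hard to decide whether the tail at $v$ survives. This holds even if $u$ is the only vertex with two adjacent parents.*

*Proof.* Take a 3-CNF formula in which no clause contains complementary literals. Let $O_j$ be the three literal occurrences in clause $j$. A *conflict* is a pair of complementary occurrences. The formula is satisfiable exactly when one occurrence can be chosen from each clause without conflict.

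The vertices of $\mathcal G$ are the occurrences, a vertex $c$ for each conflict, vertices $a_j,q_j,g_j$ for each clause, and $v,e,r,m,u$. Let $\Gamma$ be the set of all $g_j$. The edges are:

- $a_j\leftrightarrow q_j$, and a bi-directed edge between any two members of $O_j\cup\{q_j\}$;
- $o\leftrightarrow v$ and $o\leftrightarrow e$ for every occurrence $o$;
- $g_j\to o$ for $o\in O_j$, and $g_j\to a_i$ for all $i,j$;
- $c\to v$, and $c\to o$ for both occurrences $o$ in the conflict $c$;
- $v\to e\to r\to m$, and $q_j\to r$;
- $x\to u$ for every $x$ other than $u$, $r$ and the $a_j$.

The graph is ancestral, and only $u$ has two adjacent parents. To check maximality, note that an inducing path between non-adjacent vertices has a bi-directed edge between two interior vertices. One end of that edge is an occurrence or an $a_j$, whose only possible proper descendant is $u$. So $u$ is an endpoint. But the neighbour of $u$ on a path is never a collider. Hence $\mathcal G$ is a MAG.

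We show that the formula is satisfiable if and only if some admissible total order has $u<v$.

*From an order to an assignment.* Apply Lemma 4 to the chordless cycles $q_j,r,m,u$ and $e,r,m,u$. It gives $q_j<u$ and $e<u$. Since $e<v$, the triple $\langle c,v,e\rangle$ gives $v<c$. The triple $\langle o,c,o'\rangle$ then puts one occurrence of each conflict above $u$. So it suffices to show that each clause has an occurrence below $u$.

Suppose all of $O_j$ is above $u$, and let $C=V\setminus(O_j\cup\{a_j,u\})$. The walk $a_j\leftrightarrow q_j\leftrightarrow o\to u$ is $C$-open for $o\in O_j$. So there is a trimmed valid word $a_j=x_0,x_1,\dots$ for $(a_j,u\mid C)$ without peaks.

Put $Z=\Gamma\cup\{q_j\}$, and let $x_k$ be the first letter after $x_0$ outside $Z$. The $Z$-open walks from $a_j$ reach no other vertex outside $Z\cup O_j\cup\{u\}$. Also, $V\setminus\{a_j,u\}$ separates $a_j$ from $u$. Validity therefore gives $x_k\in O_j$.

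There are no edges within $Z$ or between $a_j$ and $O_j$, so $k=2$. Since $\Gamma$ separates $a_j$ from $O_j$, we have $x_1=q_j$.

Let $x_l$ be the next letter outside $O_j$. It is adjacent to a member of $O_j$. By validity, it equals $q_j$ or is marginally dependent on $q_j$. Hence $x_l\in\{q_j,u\}$. Both of these are below $O_j$, so the highest of $x_2,\dots,x_{l-1}$ is a peak. This is a contradiction.

*From an assignment to an order.* Choose occurrences $o_j^*\in O_j$ without conflict. Let $E$ consist of $e$, the $q_j$ and the $o_j^*$. This set is connected by bi-directed edges. Take any total order with

$$E<r<m<u<v<\text{conflicts}<\text{unchosen occurrences}<\Gamma<\text{the }a_j .$$

For each dependence with conditioning set $C$, we construct a word that satisfies (W) and has no peak.

*Case 1: some open walk avoids $u$.* Take a shortest such walk, and consider a non-collider $y\to x'$ on it whose other neighbour is $x$. If $x=x'$, the walk can be shortened. If $x$ and $x'$ are adjacent, ancestrality and the absence of adjacent parents force $x\leftrightarrow x'$ and an arrowhead at $x$ on its edge to $y$. The walk can again be shortened. So all its non-colliders are unshielded.

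Away from $u$, every unshielded non-collider has an end above its middle vertex:

| Middle vertex | A higher end |
|---|---|
| $g_j$ | some $a_i$ |
| a conflict | an unchosen occurrence |
| $v$ | a conflict |
| $e$ or $q_j$ | $r$ |
| $r$ | $m$ |

Hence the walk has no peak.

*Case 2: an open walk leads from $x$ to $u$, meeting $u$ only at its end.* If $x$ is adjacent to $u$, use the word $x,u$. If $x=r$, the second vertex $y$ of a shortest such walk is $m$, $e$ or some $q_j$, and is outside $C$. Use $r,y,u$.

There remains $x=a_j$. The first non-collider of the walk is outside $C$, and it is not $r$, $m$ or any $a_i$. So at least one of the following applies. Use the first that does.

1. Some $g_i\notin C$. Use $a_j\leftarrow g_i\to u$.
2. $E\not\subseteq C$. Follow a bi-directed path from $a_j$ through $E\cap C$ to a vertex of $E\setminus C$, and then go to $u$.
3. Some unchosen $o\in O_i$ is outside $C$. Take an open walk $a_j\leftrightarrow\cdots\leftrightarrow o_i^*\leftrightarrow o\to u$ through $E$, and insert the letter $g_i$ before $o$. Now $o$ is not a peak. Condition (W) holds because $g_i$ is a parent of $o_i^*$, $o$ and $u$.
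4. Some $y\notin C$ is $v$ or a conflict. It is adjacent to an unchosen $o\in O_i$, and $y<o$. Use $a_j\leftrightarrow\cdots\leftrightarrow o_i^*\leftrightarrow o\,{\leftarrow\!\!*}\,y\to u$, again passing through $E$.

*Case 3: neither endpoint is $u$, but an open walk passes through $u$.* Then $u\in C$. Apply Case 2 to the portions before the first visit to $u$ and after the last. Join the two words at $u$. All edges at $u$ are into it, so (W) is preserved.

By Corollary 1, the order is admissible. $\square$

### 5.2 FEEDBACK AND SELECTION

Neither of our standing assumptions can be dropped.

**Proposition 2.** *For every $\mathcal G$ and every $w$, there is a model, not necessarily recursive, in which nothing influences $w$. If models may contain selection vertices, which are always conditioned on, there is one in which no variable influences another.*

*Proof.* For each dependence take a shortest open walk, and cut it at its colliders into treks. No trek visits $w$ twice, since deleting the stretch between the visits would leave an open walk. In each trek, let the non-colliders point away from $w$, and let $w$ point either way if it is a non-collider. If $w$ is absent, let them all point right. Lemma 1(b) gives the first model.

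For the second, use the same paths. Replace each pointer edge $x\to x'$ by $x\to s\leftarrow \ell\to x'$, with a new selection vertex $s$ and a new latent vertex $\ell$. The d-connections are unchanged, and no directed path joins two parts. $\square$

An influence can also be added in either direction between any adjacent pair. So in both settings, no adjacent pair has an identifiable influence or an identifiable absence of influence.

## 6 CONCLUSION

For plain MAGs, we have characterized the ancestor relations that remain possible when measured variables may have parts, and given a complete polynomial-time rule in the style of Meek and Zhang. For other MAGs the rule is sound, and completeness is coNP-hard.

These results change which patterns count as evidence of causation. A collider or a Y-structure carries its usual causal meaning only under an assumption about how the variables are constituted, and the independences cannot confirm that assumption. The cycles behind $\mathcal R9$ need no such assumption.

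Three questions remain open. Our criterion for influence, as opposed to ancestry, is only shown to be sufficient. We have not determined the exact complexity of the problem in Theorem 2. Finally, we place no bound on the number of parts, and knowing that some variables have only one would give a family of problems between ours and Zhang's.

## References

Akbari, S., Mokhtarian, E., Ghassami, A., and Kiyavash, N. (2021). Recursive causal structure learning in the presence of latent variables and selection bias. *NeurIPS*.

Ali, R. A., Richardson, T., Spirtes, P., and Zhang, J. (2005). Towards characterizing Markov equivalence classes for directed acyclic graphs with latent variables. *UAI*.

Anand, T. V., Ribeiro, A. H., Tian, J., and Bareinboim, E. (2023). Causal effect identification in cluster DAGs. *AAAI*.

Anand, T. V., Ribeiro, A. H., Tian, J., Hripcsak, G., and Bareinboim, E. (2025). Causal discovery over clusters of variables in Markovian systems. *NeurIPS*.

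Anand, T. V., Ribeiro, A. H., Tian, J., Hripcsak, G., and Bareinboim, E. Causal discovery over clusters of variables in non-Markovian systems. Technical report R-149, causalai.net.

Claassen, T., and Heskes, T. (2011). A logical characterization of constraint-based causal discovery. *UAI*.

Koster, J. (2002). Marginalizing and conditioning in graphical models. *Bernoulli* 8.

Mani, S., Spirtes, P., and Cooper, G. (2006). A theoretical study of Y structures for causal discovery. *UAI*.

Meek, C. (1995a). Causal inference and causal explanation with background knowledge. *UAI*.

Meek, C. (1995b). Strong completeness and faithfulness in Bayesian networks. *UAI*.

Mokhtarian, E., Khorasani, M., Etesami, J., and Kiyavash, N. (2023). Novel ordering-based approaches for causal structure learning in the presence of unobserved variables. *AAAI*.

Parviainen, P., and Kaski, S. (2017). Learning structures of Bayesian networks for variable groups. *International Journal of Approximate Reasoning* 88.

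Richardson, T., and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics* 30.

Wahl, J., Ninad, U., and Runge, J. (2024). Foundations of causal discovery on groups of variables. *Journal of Causal Inference* 12.

Zhang, J. (2007). A characterization of Markov equivalence classes for directed acyclic graphs with latent variables. *UAI*.
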